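\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sg}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\sech}{sech}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Increasing subsequences under the exclusion process]{A sharp threshold for Gaussian fluctuations of the longest increasing subsequence under the asymmetric exclusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L$ be the length of the longest weakly increasing subsequence of the height function of the half-filled asymmetric exclusion process on $n$ sites, in equilibrium with asymmetry $0<\eps\le1$. We prove that $L$ is asymptotically normal if and only if $\eps\to0$ and $\eps n^{3/2}\to\infty$. In this range we express the order of the variance through the expected length for simple random walk, and we prove exponential concentration on the scale of the standard deviation. For $\eps\asymp n^{-\alpha}$ with $0<\alpha<1$ this scale is $n^{\alpha/2}$, in place of the bound $n^{\alpha}$ stated by Ng and Walters. When $\eps\to0$ and $\eps n$ has a limit in $(0,\infty]$, we also show that $L$ relaxes in two steps: at times $1\ll\tau\ll\eps^{-2}$ its autocorrelation converges to a constant strictly between $0$ and $1$.
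\end{abstract}
\maketitle

\section{Introduction}
Ng and Walters \cite{NW} (see also \cite{Wal}) consider a random walk bridge of length $n$ evolving under the asymmetric exclusion process, and study the length $L$ of its longest weakly increasing subsequence under the invariant measure. For an asymmetry $\eps\asymp n^{-\alpha}$ with $0<\alpha<1$, they use the spectral gap to bound the fluctuations of $L$ by a multiple of $n^{\alpha}$. We ask for which asymmetries these fluctuations are Gaussian, how large they are, and whether the spectral gap governs them. We show that, for $0<\eps\le1$, the standardized length is asymptotically normal exactly when $\eps\to0$ and $\eps n^{3/2}\to\infty$ (Theorem \ref{thm:clt}). Throughout this range $L$ has exponential tails on the scale of its standard deviation (Theorem \ref{thm:conc}). For $\eps\sim c_0n^{-\alpha}$ our results give the following.
\begin{center}
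\medskip
\begin{tabular}{c|c|c|c}
 & mean & standard deviation & asymptotically normal\\ \hline
$0<\alpha<1$ & $n/2-\Theta(n^{\alpha})$ & $\Theta(n^{\alpha/2})$ & yes\\
$\alpha=1$ & $\Theta(n)$ & $\Theta(n^{1/2})$ & yes\\
$1<\alpha<3/2$ & $n^{2-\alpha+o(1)}$ & $n^{1/2+o(1)}$ & yes\\
$\alpha\ge3/2$ & $n^{1/2+o(1)}$ & of the order of the mean & no
\end{tabular}
\medskip
\end{center}
When $\eps\to0$ and $\eps n$ has a limit in $(0,\infty]$, which covers the first two rows, we identify the constants in terms of the walk with constant drift (Theorem \ref{thm:const}). Under the same assumption we prove that a positive fraction of the variance is forgotten on the time scale of single jumps, while the rest, also a positive fraction, survives until the inverse of the spectral gap (Theorem \ref{thm:dyn}).

The closest rigorous work on increasing subsequences is that of Angel, Balka and Peres \cite{ABP}. They show that for simple random walk the expected length lies between $c\sqrt n\log n$ and $n^{1/2+o(1)}$. Our threshold does not require the exact order of this quantity. We only need to compare its values on two scales, and we do so by adapting their multiscale argument. For Gaussian walks with constant drift, Mendon\c{c}a \cite{Men} has recently studied the linear growth of the length and the crossover at small drift, largely by simulation. The height function of our model is known to have Gaussian fluctuations, by work of Beltoft, Boutillier and Enriquez \cite{BBE} and Labb\'e \cite{Lab1,Lab2}, and $\eps\asymp n^{-3/2}$ is the scale at which its mean and its fluctuations are comparable. Those limit theorems do not determine the behavior of $L$, which depends on the microscopic arrangement of the steps. We know of no earlier limit law or variance lower bound for $L$ under the tilted measure.

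\section{Overview of method}
Let $n=2m$. A configuration is a sequence $\omega\in\{\pm1\}^n$ with sum zero, where $+1$ marks a particle. Its heights are $H_k=\omega_1+\dots+\omega_k$, and $L$ is the length of the longest increasing subsequence of $H_0,\dots,H_n$. The words increasing and decreasing are always meant in the weak sense. Each adjacent pair $(+,-)$ is exchanged at rate $1-q/2$, and each pair $(-,+)$ at rate $q/2$. Define $\eps$ by $\tanh\eps=1-q$. We assume throughout that $0<\eps\le1$. The reversible measure is
$$
\pi(\omega)\propto\exp\Big(-\eps\sum_kH_k\Big)=\exp\Big(\eps\sum_i\big(i-m-\tfrac12\big)\omega_i\Big).
$$

A \emph{walk with parameters} $(\theta_j)$ is a process $S_t=\xi_1+\dots+\xi_t$ with independent steps satisfying $\Prob(\xi_j=\pm1)=e^{\pm\theta_j}/(2\cosh\theta_j)$. We write $\Prob_\theta$ when all parameters equal $\theta$. For an interval of integers $I$, let $\Lambda(I)$ and $\Lambda^-(I)$ be the lengths of the longest increasing and decreasing subsequences of $(S_i)_{i\in I}$. Both are subadditive in $I$ and depend only on the steps indexed by $I$. Moreover $\Lambda(I)$ is an increasing function of every step, so its mean increases with the parameters.

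Read the bridge outward from its midpoint, setting $S_j=H_{m+j}-H_m$ and $S'_j=H_{m-j}-H_m$. Then $\pi$ is the law of two independent walks with parameters
\begin{equation}\label{eq:theta}
\theta_j=\eps\big(j-\tfrac12\big),
\end{equation}
conditioned on $S_m=S'_m$. Writing $\Lambda=\Lambda((0,m])$ for the walk $S$, we have
\begin{equation}\label{eq:halves}
0\le L-\Lambda\le1+\Lambda^-_{S'}((0,m]).
\end{equation}
For $x>0$ let $\ell(x)=\E_0\Lambda((0,\lceil x\rceil])$, the expected length for simple random walk. The scales of the problem are
$$
w=\min(m,1/\eps),\qquad\delta=\eps w,\qquad N=w\delta^2=\min(\eps^2m^3,1/\eps),
$$
$$
\sigma=\sqrt N\,\ell(\delta^{-2}).
$$
Here $w$ is the length of the stretch on which the steps are far from deterministic, and $\delta$ is the typical drift there. The drift overtakes the noise after $\delta^{-2}$ steps, and $N$ counts the intervals of that length. Note that $N\to\infty$ if and only if $\eps\to0$ and $\eps n^{3/2}\to\infty$.

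The method is to show that joining two intervals of any length costs no more than the contribution of about one such short interval. When intervals are joined in pairs, the costs in each round are independent, so their fluctuations form a geometric series. This kind of dyadic splitting is familiar from the study of the range of a random walk \cite{LeG}. For the lower bound on the variance we use the fact that adding a constant to the parameters \eqref{eq:theta} is the same as translating the walk.

The letters $c,C$ denote positive constants, absolute unless indicated. We use the norm $\|X\|=\inf\{s>0:\E e^{|X|/s}\le2\}$, written $\|X\|_\pi$ under $\pi$. It controls all moments, and $\Prob(|X|\ge r)\le2e^{-r/\|X\|}$. The following facts are standard, the first being Bernstein's inequality (see \cite[Chapter 2]{Ver}).
\begin{enumerate}
\item[(N1)] For independent centered variables, $\|\sum X_i\|^2\le C\sum\|X_i\|^2$.
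\item[(N2)] For any variables, $\|\max_{i\le M}|X_i|\|\le C\log(2+M)\max_i\|X_i\|$.
\item[(N3)] A change of measure whose density has second moment at most $A$ multiplies the norm by at most $C_A$.
\end{enumerate}
Finally, if $\Prob$ and $\Prob'$ are the laws of finite walks with parameters $\theta_j$ and $\theta_j+h_j$, then
\begin{equation}\label{eq:chi}
\E\Big(\frac{d\Prob'}{d\Prob}\Big)^2=\prod_j\frac{\cosh\theta_j\cosh(\theta_j+2h_j)}{\cosh^2(\theta_j+h_j)}\le\exp\Big(\sum_jh_j^2\Big),
\end{equation}
because $(\log\cosh)''=\sech^2\le1$. If all $\theta_j,h_j\ge0$, the last sum may be replaced by $\sum h_j^2\sech^2\theta_j$.

\section{Increasing subsequences of a walk with drift}
We begin with intervals on which the drift is not felt. The proof of the first lemma follows \cite[Section 2]{ABP}, except that the recursion stops at an arbitrary scale $b$ instead of at single steps.

\begin{lem}\label{lem:ell}
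\textup{(a)} If $|I|\le b$ and $\sum_{j\in I}\theta_j^2\le A$, then $\|\Lambda(I)\|+\|\Lambda^-(I)\|\le C_A\ell(b)$.

\textup{(b)} For every $\beta>1/2$, $K\ge1$ and $x>0$, we have $\ell(Kx)\le C_\beta K^\beta\ell(x)$.
\end{lem}
\begin{proof}
(a) By \eqref{eq:chi}, (N3) and symmetry, it suffices to treat $\Lambda((0,b])$ under $\Prob_0$. Let $u=\lceil2\ell(b)\rceil$. By Markov's inequality, $\Lambda((0,t])$ reaches $u$ by time $b$ with probability at most $1/2$. Restarting the walk at that time and using subadditivity gives $\Prob_0(\Lambda((0,b])\ge ku)\le2^{-k}$.

(b) Fix an integer $d\ge1$. Let $r\ge2$ and $b\ge1$ be integers and put $t=r^db$. For $0\le i\le d$, divide $(0,t]$ into \emph{$i$-cells} of length $s_i=r^ib$, and divide $\mathbb Z$ into \emph{$i$-rows} of $\lceil\sqrt{s_i}\rceil$ consecutive integers.

Fix an $i$-row and $r$ consecutive $i$-cells, and start the walk anywhere. Its maximal displacement during the $k$th cell has mean at most $2\sqrt{s_i}$ and is independent of its position at the start of that cell. For $k\ge2$ this position has point probabilities at most $C/\sqrt{(k-1)s_i}$. Thus the row is visited during the $k$th cell with probability at most $C/\sqrt k$, and the expected number of cells in which it is visited is at most $C\sqrt r$. By restarting as in (a), this number exceeds $g\sqrt r$ with probability at most $2e^{-cg}$.

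Take $g=A\log r$ with $A=A(d)$ large. By a union bound, the following hold outside an event of probability $C_dr^{-2d}$:
\begin{itemize}
\item $|S_j|\le g\sqrt t$ for all $j\le t$, so at most $4gr^{(d-i)/2}$ of the $i$-rows are visited;
\item within each $(i+1)$-cell, each $i$-row is visited in at most $g\sqrt r$ of the $i$-cells;
\item $\Lambda(B)\le g\ell(b)$ for every $0$-cell $B$.
\end{itemize}
Suppose they hold, and let an increasing subsequence meet $D_i$ of the $i$-cells. The pairs consisting of an $(i+1)$-cell and an $i$-row that it uses form a chain in the product order. Their number is therefore at most $D_{i+1}+4gr^{(d-i)/2}$, and
$$
D_i\le g\sqrt r\,\big(D_{i+1}+4gr^{(d-i)/2}\big),\qquad D_d\le1.
$$
By induction $D_i\le(5g\sqrt r)^{d-i+1}$, and the subsequence has at most $D_0g\ell(b)$ terms. Since $\|\Lambda((0,t])\|\le Cr^d\ell(b)$, the exceptional event contributes at most $C_d\ell(b)$ to the mean, by the Cauchy--Schwarz inequality. Hence
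$$
\ell(r^db)\le C_d(\log r)^{d+2}r^{(d+1)/2}\ell(b).
$$
Now choose $d$ with $(d+1)/2d<\beta$, and take $b=\lceil x\rceil$ and $r=\max(2,\lceil K^{1/d}\rceil)$.
\end{proof}

We will use part (b) with $\beta=2/3$. For $\theta>0$, call an interval \emph{$\theta$-regular} if $\theta\le\theta_j\le2\theta$ on it, and set
$$
b(\theta)=\lceil\theta^{-2}\rceil,\qquad
\rho(\theta)=\begin{cases}\ell(\theta^{-2}),&\theta\le1,\\ 1/\theta,&\theta\ge1.\end{cases}
$$
The next lemma bounds the cost of joining two intervals.

\begin{lem}\label{lem:glue}
Let $I=(s,t]$ be $\theta$-regular, and suppose $\theta_j\ge\theta$ on the nonempty interval $I'=(t,t']$. Let $W$ be the shortest final segment of $I$, possibly empty, such that $S_i<\min_{I'}S$ for all $i\in I\setminus W$. Then
$$
0\le\Lambda(I)+\Lambda(I')-\Lambda(I\cup I')\le\Lambda(W),\qquad\|\Lambda(W)\|+\|\Lambda^-(W)\|\le C\rho(\theta),
$$
and $\Prob(|W|\ge x)\le2(\cosh\theta)^{-x}$ for integers $x\ge1$.
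\end{lem}
\begin{proof}
Any increasing subsequence in $I\setminus W$ can be followed by any increasing subsequence in $I'$. Together with subadditivity, this proves the first assertion.

When $\theta_j\ge\theta$ we have $\E e^{-2\theta\xi_j}\le1$ and $\E e^{-\theta\xi_j}\le1/\cosh\theta$. Put $Z=S_{t+1}-\min_{I'}S$. The maximal inequality for nonnegative supermartingales gives $\Prob(Z\ge y)\le e^{-2\theta y}$, so $\E e^{\theta Z}\le2$. If $|W|\ge x$, then $S_{t+1}-S_{t+1-i}\le Z$ for some $x\le i\le|I|$. The process
$$
(\cosh\theta)^i\exp\big(-\theta(S_{t+1}-S_{t+1-i})\big),\qquad0\le i\le|I|,
$$
is a supermartingale independent of $Z$. Hence $\Prob(|W|\ge x)\le(\cosh\theta)^{-x}\E e^{\theta Z}$, which is the last assertion.

For $\theta\ge1$ this tail bound shows that $|W|$ has norm at most $C/\theta$, which suffices. For $\theta<1$, cut $I$ into blocks of length $b=b(\theta)$, starting from the right. Let $Y_k$ be the sum of $\Lambda(B)+\Lambda^-(B)$ over the $k$ rightmost blocks. Lemma \ref{lem:ell}(a), Jensen's inequality and independence give $\E e^{2\lambda Y_k/\ell(b)}\le e^{C\lambda k}$ for small $\lambda>0$. The number $\kappa$ of blocks meeting $W$ satisfies $\Prob(\kappa\ge k)\le Ce^{-ck}$, since $b\log\cosh\theta\ge c$. For a small absolute constant $\lambda$ we conclude that
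$$
\E e^{\lambda Y_\kappa/\ell(b)}\le\sum_k\Prob(\kappa=k)^{1/2}e^{C\lambda k/2}\le C.
$$
As $\Lambda(W)+\Lambda^-(W)\le Y_\kappa$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:reg}
Let $I$ be $\theta$-regular of length $t$, and write $b=b(\theta)$, $\rho=\rho(\theta)$.
\begin{enumerate}
\item[(a)] Cut $I$ into consecutive blocks $B$ of length $M$, the last possibly shorter, and let $R=\sum_B\Lambda(B)-\Lambda(I)$. Then $0\le\E R\le C\rho t/M$ and $\|R-\E R\|\le C\rho\sqrt{t/M}$.
\item[(b)] $\|\Lambda(I)-\E\Lambda(I)\|\le C\rho\sqrt{1+t/b}$.
\item[(c)] If $\theta\le1$, then $\|\Lambda^-(I)\|\le C\rho\log(2+t/b)$.
\item[(d)] If $\theta\le1$ and $t\ge b$, then $\E\Lambda(I)\ge c\rho t/b$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Join the blocks in pairs from left to right, carrying over an unpaired last block, and repeat. Then $R$ is the sum of the costs of all the joins. Round $i\ge0$ has at most $t/(2^iM)$ joins. Their costs are independent, and each has norm at most $C\rho$ by Lemma \ref{lem:glue}. Apply (N1) in each round and sum over $i$.

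(b) Use (a) with $M=b$. For $\theta<1$, bound the centered sum over blocks by Lemma \ref{lem:ell}(a) and (N1). For $\theta\ge1$ the blocks are single points and that sum is zero.

(c) Take $M=b$. For a block $B$, let $W_B$ be the segment given by Lemma \ref{lem:glue} when the part of $I$ preceding $B$ is joined to $B$. For the first block, $W_B$ is empty. A decreasing subsequence ending in $B$ lies in $W_B\cup B$. Thus $\Lambda^-(I)\le\max_B(\Lambda^-(W_B)+\Lambda^-(B))$, and (N2) applies.

(d) Select every $r$th complete block, starting with the first. Call a selected block good if $|W_B|\le(r-1)b$. On a good block the walk lies above its values on all earlier selected blocks, so $\Lambda(I)\ge\sum_{B\text{ good}}\Lambda(B)$. Monotonicity gives $\E\Lambda(B)\ge\rho$. The Cauchy--Schwarz inequality and the tail bound for $|W_B|$ give $\E[\Lambda(B);B\text{ not good}]\le C\rho e^{-cr}$. A large constant $r$ makes this at most $\rho/2$.
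\end{proof}

From now on $\Prob$, $\E$ and $\Var$ without a subscript refer to the parameters \eqref{eq:theta}. Put
$$
V=\Var S_m=\sum_{j\le m}\sech^2\theta_j,\qquad\text{so that}\qquad cw\le V\le Cw.
$$
The last lemma of this section deals with the conditioning.

\begin{lem}\label{lem:cond}
Under $\pi$, each of $S$ and $S'$ has law $f(S_m)\,d\Prob$, where $f\le C$. As $w\to\infty$,
$$
f(x)=\sqrt2\,\exp\big(-(x-\E S_m)^2/2V\big)+o(1),
$$
uniformly over $x\equiv m\pmod2$.
\end{lem}
\begin{proof}
With $p(x)=\Prob(S_m=x)$ we have $f=p/\sum_xp(x)^2$. Let $\varphi$ be the standard normal density. The local limit theorem for arbitrary sums of independent Bernoulli variables (see \cite{Pit}) states that
$$
\big|\sqrt V\,p(x)-2\varphi\big((x-\E S_m)/\sqrt V\big)\big|\le C/\sqrt V
$$
for $x\equiv m\pmod 2$. In particular $p\le C/\sqrt V$. The inequalities of Chebyshev and Cauchy--Schwarz give $\sum p(x)^2\ge c/\sqrt V$, so $f\le C$. As $V\to\infty$, we have $\sqrt V\sum p(x)^2=\sqrt V\,\E p(S_m)\to2\int\varphi^2=\sqrt2\,\varphi(0)$, and the formula follows.
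\end{proof}

\section{First Application: Concentration on the Optimal Scale}
Our first result is a concentration inequality of the form considered in \cite{NW}. When $\eps m\ge1$ we have $\sigma=\eps^{-1/2}$, so for $q=1-c_0/n^\alpha$ with $0<\alpha<1$ its scale is $n^{\alpha/2}$. Theorem \ref{thm:clt} will show that the scale cannot be improved when $N\to\infty$.

\begin{thm}\label{thm:conc}
If $m^{-3/2}\le\eps\le1$, then for all $r>0$,
$$
\pi\big(|L-\E_\pi L|\ge r\sigma\big)\le2e^{-cr}.
$$
\end{thm}

The hypothesis says that $N\ge1$. For the proof we divide the rising half of the bridge into regular pieces. Let $t_k=2^k\lceil\eps^{-2/3}\rceil$, so that $t_0\le m$. For those $k\ge0$ with $t_k<m$, put $I_k=(t_k,t_{k+1}]\cap(0,m]$. This interval is $\eps t_k$-regular. Write
$$
b_k=b(\eps t_k),\quad\rho_k=\rho(\eps t_k),\quad\sigma_k=\rho_k\sqrt{t_k/b_k},\quad u_k=t_k/w,\quad\zeta=N^{-1/18}\sigma.
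$$
Note that $b_k\le t_0$ and $2^kN^{-1/3}\le u_k\le2^{k+1}N^{-1/3}$.

\begin{lem}\label{lem:pieces}
If $N\ge1$, then
\begin{equation}\label{eq:sums}
\sigma_k\le C\sigma\min(u_k^{1/6},u_k^{-1/2}),\qquad\sum_k\sigma_k\le C\sigma,\qquad\sum_k\rho_k\le C\zeta,
\end{equation}
and
\begin{equation}\label{eq:approx}
\Big\|\Lambda-\sum_k\Lambda(I_k)\Big\|\le C\zeta,\qquad\|L-\Lambda\|_\pi\le C\zeta.
\end{equation}
\end{lem}
\begin{proof}
We have $\zeta=N^{4/9}\ell(\delta^{-2})\ge1$. If $u_k\le1$, then $\eps t_k=\delta u_k\le1$, and Lemma \ref{lem:ell}(b) gives
$$
\rho_k\le Cu_k^{-4/3}\ell(\delta^{-2})\le C2^{-4k/3}\zeta,\qquad t_k/b_k\le Nu_k^3\le8^{k+1}.
$$
If $u_k>1$, then $w<m$. In that case $w=N=1/\eps=\sigma^2$, $b_k=1$ and $\rho_k=1/u_k$. These facts prove \eqref{eq:sums}.

On $(0,t_0]$ we have $\sum\theta_j^2\le8$. By Lemma \ref{lem:ell}, both $\Lambda((0,t_0])$ and $\Lambda^-((0,t_0])$ have norm at most $C\ell(\delta^{-2}N^{2/3})\le C\zeta$. Removing this interval, and then applying Lemma \ref{lem:glue} to each $I_k$ and the union of the later pieces, gives the first bound in \eqref{eq:approx}.

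For the second bound, by \eqref{eq:halves}, Lemma \ref{lem:cond} and (N3), it is enough to show that $\|\Lambda^-((0,m])\|\le C\zeta$. By Lemma \ref{lem:reg}(c), the pieces with $u_k\le1$ contribute at most $C\zeta\sum_k(k+1)2^{-4k/3}$. On the union of the remaining pieces, if there are any, all parameters exceed $1$. If a decreasing subsequence with more than $x\ge1$ terms starts there at time $t$, then $S_{t+i}\le S_t$ for some $i\ge x$. The supermartingale argument of Lemma \ref{lem:glue} bounds the probability of this by $(\cosh\theta_t)^{-x}$. The sum over $t$ is at most $Cwe^{-cx}$. This union therefore contributes at most $C\log(2+w)\le C\zeta$, since $w=N$ in this case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Lemmas \ref{lem:reg}(b) and \ref{lem:pieces} give $\|\Lambda-\E\Lambda\|\le C\sigma$. By Lemma \ref{lem:cond}, (N3) and \eqref{eq:approx},
\begin{equation}\label{eq:center}
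\|L-\E\Lambda\|_\pi\le C\sigma.
\end{equation}
Hence $|\E_\pi L-\E\Lambda|\le C\sigma$ and $\|L-\E_\pi L\|_\pi\le C\sigma$.
\end{proof}

\section{Second Application: The Threshold for Gaussian Fluctuations}
We now let $n\to\infty$ through even integers, with an arbitrary sequence $\eps=\eps_n\in(0,1]$.

\begin{thm}\label{thm:clt}
Under $\pi$, the variable $(L-\E_\pi L)/\sqrt{\Var_\pi L}$ converges in law to a standard normal if and only if $\eps\to0$ and $\eps n^{3/2}\to\infty$. In that case
$$
\E_\pi L\asymp n\delta^2\ell(\delta^{-2}),\qquad\Var_\pi L\asymp\sigma^2.
$$
If instead $\eps n^{3/2}$ is bounded, then $\E_\pi L\asymp\sqrt{\Var_\pi L}\asymp\ell(n)$, with constants depending on the bound.
\end{thm}

The proof needs a lower bound on the variance. We obtain it by a change of measure, as in the Chapman--Robbins inequality \cite{CR}; see \cite{Cha} for related arguments.

\begin{lem}\label{lem:lower}
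If $N$ is sufficiently large, then $\Var\Lambda\ge c\sigma^2$.
\end{lem}
\begin{proof}
Continue the walk beyond time $m$ with the parameters \eqref{eq:theta}. Let $s=\lceil\delta^{-2}\sqrt N\rceil$, so that $b(\delta)\le s\le t_0$, and let $\Prob'$ be the law of $(\xi_{s+j})_{1\le j\le m}$. Its parameters are $\theta_j+h$, where $h=\eps s\le2w^{-1/2}$. By the refinement of \eqref{eq:chi}, the density $d\Prob'/d\Prob$ has second moment at most $e^{h^2V}\le C$. The Cauchy--Schwarz inequality gives
$$
\E\Lambda((s,m+s])-\E\Lambda=\E'\Lambda-\E\Lambda\le C\sqrt{\Var\Lambda}.
$$
On the other hand, $(s,m+s]$ contains all the $I_k$, followed by $(m,m+s]$. Apply Lemma \ref{lem:glue} to each $I_k$ and everything to its right, and then use Lemma \ref{lem:pieces}. This gives
$$
\E\Lambda((s,m+s])\ge\E\Lambda+\E\Lambda((m,m+s])-C\zeta.
$$
The parameters beyond $m$ are at least $\delta$. By monotonicity and Lemma \ref{lem:reg}(d),
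$$
\E\Lambda((m,m+s])\ge c\,\ell(\delta^{-2})s/b(\delta)\ge c\sigma.
$$
Since $\zeta=N^{-1/18}\sigma$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Suppose first that $N\to\infty$. Let $K=\lceil N^{1/10}\rceil$, cut each $I_k$ into blocks $B$ of length $Kb_k$ as in Lemma \ref{lem:reg}(a), and put $X_B=\Lambda(B)-\E\Lambda(B)$. Treat $(0,t_0]$ as one more block, with $X_B=0$. Lemmas \ref{lem:reg} and \ref{lem:pieces} give
$$
\Big\|\Lambda-\E\Lambda-\sum_BX_B\Big\|\le C\zeta+C\sigma/\sqrt K=o(\sigma),
$$
$$
\max_B\|X_B\|\le C\zeta\sqrt K=o(\sigma),\qquad\sum_B\|X_B\|^2\le C\sum_k\sigma_k^2\le C\sigma^2.
$$
Thus $\sum\E X_B^4=o(\sigma^4)$. Every block has length at most $Kt_0=o(V)$, and $V\to\infty$. Hence the sums $Y_B=\sum_{j\in B}(\xi_j-\E\xi_j)$ satisfy $\sum\E Y_B^4=o(V^2)$. The pairs $(X_B,Y_B)$ are independent. By Lyapunov's theorem, every subsequence has a further subsequence along which
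$$
\Big(\frac{\Lambda-\E\Lambda}{\sigma},\frac{S_m-\E S_m}{\sqrt V}\Big)
$$
converges, with its second moments, to a centered Gaussian pair $(X,Y)$. Here $\Var Y=1$, and $\Var X\ge c$ by Lemma \ref{lem:lower}.

By Lemma \ref{lem:cond}, the limit under $\pi$ is obtained by weighting the law of $(X,Y)$ with $\sqrt2e^{-Y^2/2}$. This halves the variance of $Y$ and leaves the independent variable $X-\Cov(X,Y)Y$ unchanged. So $X$ remains a centered Gaussian, now with variance $\Var X-\frac12\Cov(X,Y)^2\ge\frac12\Var X$. By \eqref{eq:approx} we may replace $\Lambda$ by $L$, and by \eqref{eq:center} the moments converge. This proves asymptotic normality, together with
\begin{equation}\label{eq:var}
\Var_\pi L=\Var\Lambda-\frac{\Cov(\Lambda,S_m)^2}{2V}+o(\sigma^2)\asymp\sigma^2.
\end{equation}

For the mean, note that the parameters on $(m/2,m]$ are at least $\delta/2$. Monotonicity and Lemma \ref{lem:reg}(d) give $\E\Lambda\ge cm\delta^2\ell(\delta^{-2})$. The matching upper bound is trivial if $\delta=1$. Otherwise all parameters are at most $\delta$, and it follows from Lemma \ref{lem:ell}(a) on blocks of length $b(\delta)$. Finally $|\E_\pi L-\E\Lambda|\le C\sigma$, which is of smaller order because $m\delta^2\ge N$.

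Suppose next that $\eps n^{3/2}\le A$. Then $\sum_{j\le m}\theta_j^2\le A^2$, so $\|L\|_\pi\le C_A\ell(m)$ by \eqref{eq:halves} and Lemmas \ref{lem:ell}(a) and \ref{lem:cond}. We claim that
\begin{equation}\label{eq:spread}
\liminf_{n\to\infty}\pi\big(L\ge M\ell(m)\big)>0\qquad\text{for every }M>0.
\end{equation}
Take $\theta=K/\sqrt m$, where $K$ is now a large constant depending on $M$. For large $m$, Lemmas \ref{lem:reg}(d) and \ref{lem:ell}(b) give
$$
\E_\theta\Lambda\ge cK^2\ell(m/K^2)\ge cK^{2/3}\ell(m)\ge2M\ell(m),
$$
while $\E_\theta\Lambda^2\le C_K\ell(m)^2$. By the Paley--Zygmund inequality, the event $\{\Lambda\ge M\ell(m)\}$ has $\Prob_\theta$-probability bounded below. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, the same holds under $\Prob$. It still holds after intersecting with $\{|S_m-\E S_m|\le K'\sqrt V\}$ for a large constant $K'$. On this last event $f(S_m)$ is bounded below by Lemma \ref{lem:cond}, and \eqref{eq:spread} follows.

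Consequently the mean and the standard deviation of $L$ both have order $\ell(m)\asymp\ell(n)$. As $L\ge0$, the standardized variable is bounded below by a constant, so it has no normal limit.

If $N\not\to\infty$, then along some subsequence either $\eps n^{3/2}$ is bounded or $\eps$ is bounded below. We have just treated the first case. In the second, $L$ is an integer whose variance is bounded by Theorem \ref{thm:conc}. It then has an atom of mass bounded below, which again rules out a normal limit.
\end{proof}

The last two rows of the table in the introduction follow, since $\ell(x)=x^{1/2+o(1)}$ by \cite{ABP}. For the first two rows we can identify the constants. They involve the walk with constant drift.

\begin{lem}\label{lem:hom}
There are a $C^1$ function $\gamma$ and a continuous function $v$ on $(0,\infty)$ such that, locally uniformly in $\theta$ as $t\to\infty$,
$$
\frac{\E_\theta\Lambda((0,t])}t\to\gamma(\theta),\quad\frac{\Var_\theta\Lambda((0,t])}t\to v(\theta),\quad\frac{\Cov_\theta(\Lambda((0,t]),S_t)}t\to\gamma'(\theta).
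$$
Moreover $\gamma(0+)=0$ and $\tanh\theta\le\gamma(\theta)\le1$. We set $\gamma(\infty)=1$.
\end{lem}
\begin{proof}
Consider the first ratio, the square root of the second, and the third. By Lemma \ref{lem:reg}(a), each differs from its value at $t=M$ by at most $C\rho(\theta)/\sqrt M+o(1)$ as $t\to\infty$, locally uniformly in $\theta$. Hence all three converge locally uniformly. The third ratio is the derivative in $\theta$ of the first, which identifies its limit. Subadditivity and Lemma \ref{lem:ell} give $\gamma(\theta)\le C\ell(b(\theta))/b(\theta)\to0$ as $\theta\to0$. Finally, the record times show that for any interval
\begin{equation}\label{eq:records}
0\le|I|-\Lambda(I)\le2\,\#\{j\in I:\xi_j=-1\},
\end{equation}
and this gives the bounds on $\gamma$.
\end{proof}

\begin{thm}\label{thm:const}
Suppose that $\eps\to0$ and $\eps m\to T\in(0,\infty]$. Then
$$
\eps\,(m-\E_\pi L)\to\int_0^T(1-\gamma(\theta))\,d\theta,\qquad
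\eps\Var_\pi L\to\int_0^Tv(\theta)\,d\theta-\frac{\gamma(T)^2}{2\tanh T},
$$
and both limits are finite and positive.
\end{thm}
\begin{proof}
Here $N\to\infty$ and $\sigma^2\asymp1/\eps$. Fix a compact interval $U\subset(0,T)$ and an integer $M$, and let $J=\{j:\theta_j\in U\}$. Cut each $I_k\cap J$ into blocks $B$ of length $M$ and discard the incomplete blocks, whose number is bounded in $n$. Put $\Phi=\sum_B\Lambda(B)$. We claim that
\begin{equation}\label{eq:local}
\lim_{U\uparrow(0,T)}\ \limsup_{M\to\infty}\ \limsup_{n\to\infty}\ \eps\Var(\Lambda-\Phi)=0.
\end{equation}
Each $I_k$ splits into at most three intervals, each lying inside or outside $J$. By Lemmas \ref{lem:glue} and \ref{lem:pieces}, replacing $\Lambda$ by the sum over these intervals costs $O(\zeta)$ in norm. By Lemma \ref{lem:reg}(a), passing to blocks inside $J$ costs at most $C_U(\eps M)^{-1/2}+O(1)$ in standard deviation. By Lemma \ref{lem:reg}(b), the intervals outside $J$ have total standard deviation at most
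$$
C\zeta+C\sum_k\sigma_k\sqrt{|I_k\setminus J|/t_k}.
$$
Given $\eta\in(0,1)$, the terms with $u_k\notin[\eta,1/\eta]$ sum to at most $C\eta^{1/6}\sigma$ by \eqref{eq:sums}. In the other terms, $|I_k\setminus J|/t_k$ is uniformly small once $U$ and $n$ are large. This proves \eqref{eq:local}.

The same decomposition, with Lemma \ref{lem:reg}(a) inside $J$ and \eqref{eq:records} outside, gives
$$
\limsup_{n\to\infty}\eps\,\big|(m-\E\Lambda)-(|J|-\E\Phi)\big|\le\frac{C_U}M+\int_{(0,T)\setminus U}(1-\tanh\theta)\,d\theta.
$$
The parameters vary by at most $\eps M$ on a block. Therefore $\eps(|J|-\E\Phi)$, $\eps\Var\Phi$ and $\eps\Cov(\Phi,S_m)$ are Riemann sums, up to $o(1)$. By Lemma \ref{lem:hom}, as $n\to\infty$ and then $M\to\infty$, they tend to the integrals over $U$ of $1-\gamma$, $v$ and $\gamma'$. Now let $U\uparrow(0,T)$, and use \eqref{eq:center}, \eqref{eq:var} and $\eps V\to\tanh T$. The first limit is finite and positive by Lemma \ref{lem:hom}, and the second by Theorem \ref{thm:clt}.
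\end{proof}

\section{Third Application: Relaxation in Two Steps}
We keep the assumptions of Theorem \ref{thm:const} and run the exclusion process in continuous time, starting from $\pi$. Let $L_\tau$ be the value of $L$ at time $\tau$, let $\sg_\tau$ be the semigroup, and let $\Q$ be the Dirichlet form. The spectral gap is known to be $1-\cos(\pi/n)/\cosh\eps$ \cite{KN,LL}, which here has order $\eps^2$. Split the limiting variance into
$$
v_{\rm slow}=\int_0^T\gamma'(\theta)^2\cosh^2\theta\,d\theta-\frac{\gamma(T)^2}{2\tanh T},\qquad
v_{\rm fast}=\int_0^T\big(v(\theta)-\gamma'(\theta)^2\cosh^2\theta\big)\,d\theta.
$$

\begin{thm}\label{thm:dyn}
Suppose that $\eps\to0$ and $\eps m\to T\in(0,\infty]$. Then $v_{\rm slow}$ and $v_{\rm fast}$ are finite and strictly positive, and for $\tau=\tau_n$,
$$
\Corr(L_0,L_\tau)\longrightarrow
\begin{cases}
1,&\tau\to0,\\[2pt]
\dfrac{v_{\rm slow}}{v_{\rm slow}+v_{\rm fast}},&\tau\to\infty\text{ and }\eps^2\tau\to0,\\[8pt]
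0,&\eps^2\tau\to\infty.
\end{cases}
$$
\end{thm}

The positivity of $v_{\rm fast}$ comes from the following lemma.

\begin{lem}\label{lem:strict}
For every $\theta>0$ we have $v(\theta)>\gamma'(\theta)^2\cosh^2\theta$.
\end{lem}
\begin{proof}
The difference is the limit of $t^{-1}\min_a\Var_\theta(\Lambda((0,t])-aS_t)$. Consider the two paths
$$
0,1,2,3,2,1,0,1,2,3\qquad\text{and}\qquad0,1,0,1,0,1,0,1,2,3.
$$
They have the same probability, endpoints, minimum and maximum. Their longest increasing subsequences have lengths $6$ and $7$. Call $[9i,9i+9]\subset(0,t]$ \emph{free} if the walk follows a translate of one of these paths there, is at most $S_{9i}$ before it, and is at least $S_{9i+9}$ after it. Since the drift is positive, each such interval is free with probability at least $c_\theta>0$.

Exchanging the two paths on a free interval preserves the probability, the value of $S_t$, and the set of free intervals. Increasing subsequences before, on and after a free interval can be concatenated, so replacing the first path by the second raises $\Lambda((0,t])$ by exactly one. Condition on the walk up to these exchanges. Then $\Lambda((0,t])-aS_t$ is a constant plus one independent fair Bernoulli variable for each free interval. Its variance is therefore at least $c_\theta t$ for large $t$, whatever the value of $a$.
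\end{proof}

The rest of the argument follows the usual proof of the Boltzmann--Gibbs principle \cite[Chapter 11]{KL}. It applies to the nonlocal function $L$ because of \eqref{eq:local}.

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
Lemma \ref{lem:strict} and Theorem \ref{thm:const} show that both constants are finite and that $v_{\rm fast}>0$. The Cauchy--Schwarz inequality gives $\gamma(T)^2\le\tanh T\int_0^T\gamma'^2\cosh^2$, so $v_{\rm slow}\ge\gamma(T)^2/(2\tanh T)>0$.

The third limit follows from the spectral gap. For the first, a jump alters one height and so changes $L$ by at most one. By Lemma \ref{lem:cond}, the expected number of possible jumps is at most $1+C\sum_j(1-\tanh\theta_j)\le C/\eps$. Hence $0\le\Var_\pi L-\Cov(L_0,L_\tau)\le\tau\Q(L,L)\le C\tau/\eps$, as required.

It remains to treat $\tau\to\infty$ with $\eps^2\tau\to0$. We first split $L$ into two parts. Take $\Phi$ as in \eqref{eq:local}, and let $M'\ge2M$ be a multiple of $M$. Group consecutive blocks into boxes $D$ of $M'$ sites, discarding a bounded number of blocks. Put $\Phi_D=\sum_{B\subset D}\Lambda(B)$, $S_D=\sum_{j\in D}\xi_j$ and
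$$
a_M(\theta)=M^{-1}\Cov_\theta(\Lambda((0,M]),S_M)\cosh^2\theta.
$$
Define $R_D$ by $\Phi_D-\E\Phi_D=F_D+G_D+R_D$, where
$$
F_D=\sum_{j\in D}a_M(\theta_j)(\xi_j-\E\xi_j),\qquad G_D=\Phi_D-\E(\Phi_D\mid S_D).
$$

Suppose for a moment that the parameters on $D$ are all equal. Then $R_D=\E(\Phi_D-\E\Phi_D-F_D\mid S_D)$, and conditioning on $S_D$ means averaging over permutations of $D$. Expand $\Phi_D-\E\Phi_D-F_D$ in the orthonormal basis of products $\chi_A$, $A\subset D$, of standardized steps. The coefficients with $|A|=1$ sum to zero by the choice of $a_M$, so these terms average to zero. There are at most $2^MM'$ other terms, each with $2\le|A|\le M$ and with coefficient at most $M$ in absolute value. The average of such a $\chi_A$ has $L^2$ norm $\binom{M'}{|A|}^{-1/2}\le2/M'$. Thus $\E R_D^2\le C_M$, independently of $M'$.

By continuity, $\E R_D^2\le C_M+o(1)$ for the actual parameters, uniformly in $D$. The $R_D$ are independent, so $\limsup_n\eps\Var(\sum_DR_D)\le C_{U,M}/M'$.

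Now fix $\eta>0$. As $M\to\infty$ and then $U\uparrow(0,T)$, the function $a_M\mathbf 1_U$ tends to $\gamma'\cosh^2$ in $L^2((0,T),\sech^2\theta\,d\theta)$. Combine this with \eqref{eq:local}, \eqref{eq:approx} and Lemma \ref{lem:cond}. We can then choose $U,M,M'$, and a smooth function $a$ with compact support in $(0,T)$, so that $a$ is within $\eta$ of $\gamma'\cosh^2$ in that space and, for large $n$,
\begin{equation}\label{eq:split}
\eps\Var_\pi(L-F-G)\le\eta^2,\qquad F=\sum_{j\le m}a(\theta_j)(\xi_j-\E\xi_j),\quad G=\sum_DG_D.
\end{equation}
Constants below may depend on these choices.

The part $G$ relaxes quickly. Under $\pi$, the steps outside $D$ determine $S_D$, and given those steps the law inside $D$ is $\Prob(\,\cdot\mid S_D)$. So $G_D$ has conditional mean zero. The exchanges inside $D$ form an irreducible chain on a bounded number of states, reversible for this conditional law and with rates bounded below. Let $\Q_D$ be their contribution to $\Q$. The Poincar\'e inequality for this small chain gives $|\E_\pi G_Dg|\le C\Q_D(g,g)^{1/2}$ for every $g$. There are $O(1/\eps)$ boxes, so
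$$
|\E_\pi Gg|\le C\eps^{-1/2}\Q(g,g)^{1/2}.
$$
Take $g=\sg_\tau G$. The spectral theorem, Lemma \ref{lem:cond} and independence under $\Prob$ give $\Q(g,g)\le\E_\pi G^2/\tau\le C/(\eps\tau)$. Therefore
\begin{equation}\label{eq:fast}
\eps\Var_\pi(\sg_{\tau/2}G)=\eps\,\E_\pi(G\,\sg_\tau G)\le C/\sqrt\tau\to0.
\end{equation}

The part $F$ relaxes slowly. Only $O(1/\eps)$ bonds affect it, and each changes it by $O(\eps)$. Thus $\Q(F,F)\le C\eps$ and
\begin{equation}\label{eq:slow}
0\le\eps\Var_\pi F-\eps\Var_\pi(\sg_{\tau/2}F)\le\eps\tau\Q(F,F)\to0.
\end{equation}
Under $\Prob$ the pair $(F,S_m)$ is a sum of independent bounded vectors, so the argument leading to \eqref{eq:var} applies to it and gives
$$
\eps\Var_\pi F\to\int_0^Ta^2\sech^2\theta\,d\theta-\frac1{2\tanh T}\Big(\int_0^Ta\sech^2\theta\,d\theta\Big)^2.
$$
The right side tends to $v_{\rm slow}$ as $\eta\to0$.

By reversibility $\Cov(L_0,L_\tau)=\Var_\pi(\sg_{\tau/2}L)$, and $\sg_{\tau/2}$ does not increase variance. Combining \eqref{eq:split}--\eqref{eq:slow} and letting $\eta\to0$, we obtain $\eps\Cov(L_0,L_\tau)\to v_{\rm slow}$. Since $\eps\Var_\pi L\to v_{\rm slow}+v_{\rm fast}$, the proof is complete.
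\end{proof}

\section{Remarks}
Theorem \ref{thm:dyn} explains why the spectral gap does not give the right scale for $L$. Under its assumptions, the correlation drops by a fixed amount along every sequence $\tau\to\infty$, and this forces $\Q(L,L)\ge c_T/\eps$. The Poincar\'e inequality therefore bounds the variance only by a multiple of $\eps^{-3}$, while the true order is $\eps^{-1}$.

There is also a point of normalization. The gap quoted in \cite{NW} belongs to the process in which every bond is updated at rate one, whereas the triple norm there is computed for the update of one randomly chosen bond. The gap of the latter chain is smaller by a factor $n-1$, so that argument yields the scale $n^{\alpha+1/2}$. Theorem \ref{thm:conc} does not use the gap, and it implies the inequality for $L$ stated in \cite{NW} for all large $n$.

For $\eps\asymp n^{-\alpha}$ with $1<\alpha<3/2$, Theorem \ref{thm:clt} and the bound $\ell(x)\ge c\sqrt x\log x$ of \cite{ABP} give $\Var_\pi L\ge c'n\log^2n$ for some $c'>0$. Thus the variance becomes superlinear as the asymmetry weakens, although the mean becomes sublinear. Any sharper estimate of $\ell$ passes directly to the mean and the variance.

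We have treated only the half-filled system, and we do not identify the limit law when $\eps n^{3/2}$ is bounded. We also have no closed form for $\gamma$ or $v$. Since an up step separates any two terms of an increasing subsequence, $\gamma(\theta)\le(1+\tanh\theta)/2$. Together with Lemma \ref{lem:hom}, this places the constant $\int_0^\infty(1-\gamma)$ between $\frac12\log2$ and $\log2$.

\end{document}
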